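# Lossless Conversion from Fixed Confidence to Fixed Budget in Bandit Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the identification of the $m$ best arms of a bandit whose rewards belong to a one-parameter exponential family. An optimal $\delta$-PAC algorithm uses about $T^*(p)\log(1/\delta)$ samples on average. We ask whether a *deterministic* budget of the same size suffices for an algorithm that is told $\delta$ and nothing about the means $p$. We prove that it does, for every number of arms and every $m$, if and only if $V^{2/3}$ is concave, where $V$ is the variance function of the family. The answer is thus positive for Bernoulli, Poisson and Gaussian rewards, and negative for exponential and geometric rewards. Our algorithm, a variant of KL-LUCB, also attains the Chernoff-information complexity conjectured by Kaufmann and Kalyanakrishnan. For $m=1$, it can at the same time be made asymptotically optimal as a sequential test.

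**Keywords:** Multi-armed bandits, subset selection, fixed budget, Chernoff information.

## 1. Introduction

We consider $K\ge2$ arms whose distributions belong to a known exponential family. Their means $p_1\ge\dots\ge p_m>p_{m+1}\ge\dots\ge p_K$ are unknown, as is this ordering, and an agent must find the set $\mathcal S_m^*=\{1,\dots,m\}$. In the fixed-confidence problem, Explore-$m$, the agent chooses when to stop and must be $\delta$-PAC, that is, correct with probability at least $1-\delta$ on every instance. In the fixed-budget problem, Explore-$m$-FB, it draws $n$ samples and is judged by its probability of error $e_n(p)$.

Gabillon et al. (2012) observed that an algorithm for one problem can be turned into an algorithm for the other if the complexity of the instance is known. Kaufmann and Kalyanakrishnan (2013) sought the information-theoretic form of this complexity. They conjectured an expression based on Chernoff information and proved bounds with a larger one, which involves an auxiliary threshold $c$. They also asked whether Chernoff information or KL-divergence is the right quantity.

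The fixed-confidence side has since been settled. The optimal expected sample complexity is $(T^*(p)+o(1))\log(1/\delta)$, for an explicit constant $T^*(p)$ (Kaufmann et al., 2016; Garivier and Kaufmann, 2016; Kaufmann and Koolen, 2021).

On the fixed-budget side, the published analyses with known complexity lose constant factors (Audibert et al., 2010; Gabillon et al., 2012; Kaufmann and Kalyanakrishnan, 2013). Without that knowledge a logarithmic factor is unavoidable (Carpentier and Locatelli, 2016), and a general conversion with logarithmic loss is available (Balagopalan et al., 2026). For $K\ge3$, no algorithm matches the static oracle of Glynn and Juneja (2004) on all instances at once (Degenne, 2023; Goldberger, 2026). For Bernoulli arms, tracking the allocation of this oracle even forces a zero error exponent (Li and Wan, 2026).

These negative results ask one algorithm to reach a different error exponent on each instance. We instead fix the error level, as Explore-$m$ does, and ask which budget reaches it. Our first contribution is to determine exactly the families for which the budget $T^*(p)\log(1/\delta)$ is enough.

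Our second contribution answers the questions of Kaufmann and Kalyanakrishnan for Explore-$m$-FB. Their conjectured complexity is attainable, without the threshold $c$. However, for Bernoulli arms the right order of magnitude is given by KL-divergences, and it can be smaller by a factor of order $K$.

Section 2 introduces the complexity measures and states the main theorem. Section 3 describes the algorithm, which is analyzed in Section 4. Section 5 contains the lower bounds.

## 2. Complexity measures for Explore-$m$ and Explore-$m$-FB

Rewards come from a one-parameter natural exponential family whose natural parameter space is open. We index it by its mean, which ranges over an open interval $M$, and let $V(x)>0$ be the variance at mean $x$. Let $F$ be the convex conjugate of the log-partition function. Then $F''=1/V$, and the KL-divergence is

$$d(x,y)=F(x)-F(y)-F'(y)(x-y).$$

This formula also covers an empirical mean $x$ lying at an endpoint of $M$. We write $d^+(x,y)=d(x,y)\mathbb 1_{x<y}$ and $d^-(x,y)=d(x,y)\mathbb 1_{x>y}$.

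We use the following standard facts. First, $\partial_y d(x,y)=(y-x)/V(y)$. Second, $d(x,y)$ tends to $0$ as $y\to x$, and to infinity as $y$ tends to an endpoint of $M$ other than $x$. Third, if $\hat p_{a,s}$ is the mean of the first $s$ rewards of arm $a$, Chernoff's inequality gives

$$\mathbb P\big(s\,d^\pm(\hat p_{a,s},p_a)>\gamma\big)\le e^{-\gamma}.\tag{1}$$

The *Chernoff information* and the *Bhattacharyya divergence* are

$$d^*(x,y)=\min_z\max\{d(z,x),d(z,y)\},\qquad B(x,y)=\tfrac12\min_z\,[d(z,x)+d(z,y)].$$

In such minima, $z$ can be restricted to lie between $x$ and $y$. We have $d^*(x,y)\le\min\{2B(x,y),d(x,y),d(y,x)\}$. Both $d$ and $d^*$ increase when their arguments move apart.

The fixed-confidence constant can be written as

$$T^*(p)=\min\Big\{\sum_a v_a\;:\;v\in\mathbb R_+^K,\ \ \min_w\,[v_i\,d(p_i,w)+v_j\,d(p_j,w)]\ge1\ \text{ for all } i\le m<j\Big\}.\tag{2}$$

**Definition 1** *A family admits a* lossless conversion *if, for all $K$, $m$ and $T>0$, there are fixed-budget algorithms such that*

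$$\sup_{p\,:\,T^*(p)\le T}e_n(p)\le\exp\big(-n/T+o(n)\big).$$

**Theorem 1** *A family admits a lossless conversion if and only if $V^{2/3}$ is concave on $M$. If $V^{2/3}$ is not concave, the conversion already fails for two arms.*

The condition holds whenever $V$ is concave. This covers the Bernoulli, binomial and Poisson families, and Gaussians with a common known variance. It fails for the gamma, negative binomial and inverse Gaussian families. For two exponential arms, the fixed-confidence and fixed-budget complexities of Kaufmann et al. (2016) coincide, and yet the conversion fails. We show in Section 5 that the exponent $1/T$ cannot be multiplied by a constant larger than one, for any $K$ and $m$.

We need three more complexity terms. The first is the one conjectured by Kaufmann and Kalyanakrishnan (2013), here with zero tolerance. The second is its KL analogue, which appears in the fixed-confidence lower bound of Kaufmann et al. (2016):

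$$H^{\rm target}=\sum_{a\le m}\frac1{d^*(p_a,p_{m+1})}+\sum_{a>m}\frac1{d^*(p_a,p_m)},\qquad H^{\rm KL}=\sum_{a\le m}\frac1{d(p_a,p_{m+1})}+\sum_{a>m}\frac1{d(p_a,p_m)}.$$

The third is the term that our algorithm attains. For $\Lambda>0$, and with $\inf\emptyset=\infty$, let

$$\psi_\Lambda(x,y)=\inf\{v\ge0:\ \Lambda\,d(z,x)+v\,d(z,y)\ge1\text{ for all }z\},$$

$$H^\circ=\max_{i\le m<j}\ \inf_{\Lambda\ge1/B(p_i,p_j)}\Big[\Lambda+\sum_{a\le m,\,a\ne i}\psi_\Lambda(p_a,p_j)+\sum_{a>m,\,a\ne j}\psi_\Lambda(p_a,p_i)\Big].\tag{3}$$

Here $(i,j)$ stands for a misclassified pair of arms. The term $\Lambda$ pays for the draws of this pair and for the fluctuations of all the other arms.

## 3. An algorithm based on nested confidence intervals

Fix a constant exploration rate $\beta$. After $s$ draws of arm $a$, let

$$\mathcal I_{a,s}=\{y\in M:\ s\,d(\hat p_{a,s},y)\le\beta\},\qquad \mathcal I_{a,0}=M,$$

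and let $l_{a,s}\le u_{a,s}$ be the endpoints of this interval. With $N_a$ the current number of draws of arm $a$, we use the running bounds

$$U_a=\min_{s\le N_a}u_{a,s},\qquad L_a=\max_{s\le N_a}l_{a,s}.$$

**The Swap-LUCB algorithm** Like LUCB (Kalyanakrishnan et al., 2012), our algorithm examines two critical arms. It uses KL intervals with a constant rate, as KL-LUCB-E does (Kaufmann and Kalyanakrishnan, 2013), and draws only one of the two arms, as UGapE does (Gabillon et al., 2012). It differs from these algorithms in two ways. Its candidate set $J$ changes only when an outside arm beats an inside arm on both confidence bounds. Moreover, an arm may be drawn only if its own bounds reach both critical bounds.

> **Algorithm 1** Swap-LUCB
>
> **Require:** budget $n$, exploration rate $\beta$
>
> Let $J$ be any set of $m$ arms. While fewer than $n$ samples have been drawn:
>
> 1. Compute $a\in\arg\min_{k\in J}L_k$ and $b\in\arg\max_{k\notin J}U_k$.
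> 2. Call $a$ *eligible* if $U_a\ge U_b$. Call $b$ *eligible* if $L_b\le L_a$.
> 3. If there is an eligible arm, draw one (either, if both are eligible). Otherwise replace $a$ by $b$ in $J$.
>
> **return** $J$

A swap replaces an arm of $J$ by one with a strictly larger upper bound. Hence only finitely many swaps occur between two draws.

**An invariant** Let $\overline U=\max_{k\notin J}U_k$ and $\underline L=\min_{k\in J}L_k$. A draw can only tighten the bounds, and a swap requires $U_a<U_b$ and $L_a<L_b$. Thus $\overline U$ never increases and $\underline L$ never decreases. An arm $k$ that is about to be drawn satisfies $U_k\ge\overline U$ and $L_k\le\underline L$. Therefore, at all times,

$$l_{k,N_k-1}\le\underline L\quad\text{and}\quad u_{k,N_k-1}\ge\overline U\qquad\text{for every arm }k\text{ with }N_k\ge1.\tag{4}$$

## 4. Analysis of Swap-LUCB

The following guarantee holds in every family. It is proved in Section 4.3.

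**Theorem 2** *If $\beta>K$ and $n>K+H^\circ\beta+\sqrt{2H^\circ\beta}$, then Swap-LUCB satisfies*

$$e_n(p)\le\Big(\frac{en\beta}{K}\Big)^Ke^{-\beta}.$$

### 4.1. An inequality between the two directions of KL-divergence

In (2), the minimization is over the second argument of $d$. In (3), it is over the first argument, and the weights of the two arms are exchanged. Kaufmann et al. (2016) compare the two kinds of minima, at their optimal weights, for two Bernoulli arms. Balsubramani (2026) notes that they coincide for exponential distributions once the weights are exchanged. We need a comparison for all weights, and this is where $V^{2/3}$ enters.

**Lemma 1** *Suppose that $V^{2/3}$ is concave, and let $x\ne y$ in $M$. For all $z$,*

$$\frac{d(z,x)}{d(y,x)}+\frac{d(z,y)}{d(x,y)}\ge\frac12,\qquad\text{and}\qquad\frac1{B(x,y)}\le\frac2{d(x,y)}+\frac2{d(y,x)}.\tag{5}$$

*Moreover, for all $v,v'>0$,*

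$$\min_w\,[v\,d(x,w)+v'd(y,w)]\ \le\ \min\Big\{\min_z\,[v'd(z,x)+v\,d(z,y)],\ \ (v+v')B(x,y)\Big\}.\tag{6}$$

The hypothesis says that the graph of $F$ has nonnegative affine curvature. The curves of zero affine curvature are the parabolas (Blaschke, 1923), which suggests a comparison with an inscribed parabola, a classical device in affine geometry.

**Proof** By symmetry, assume $x<y$. Let $a=d(y,x)$ and $b=d(x,y)$. Let $P$ and $Q$ be the points of the graph of $F$ with abscissas $x$ and $y$, and let $O$ be the intersection of the tangents at these points. Note that $d(z,x)$ and $d(z,y)$ are the heights of $F(z)$ above the two tangents.

At abscissa $x+\lambda(y-x)$, the chord $PQ$ is at heights $\lambda a$ and $(1-\lambda)b$ above the two tangents. So $O$ corresponds to $\lambda=b/(a+b)$, and it lies at depth $\kappa=ab/(a+b)$ below the chord. We keep this value of $\lambda$.

For $t\in[0,1]$ and $s=1-t$, consider the point $s^2P+2stO+t^2Q$. Its abscissa is

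$$z(t)=x+(2st\lambda+t^2)(y-x),$$

and $z'(t)>0$. These points form the graph of a function $G$ on $[x,y]$, which has the same values and slopes as $F$ at both ends. The point with parameter $t$ is at height $t^2a$ above the tangent at $P$, at height $s^2b$ above the tangent at $Q$, and at depth $2st\kappa$ below the chord.

We claim that $F\ge G$. Differentiating the parametrization gives $G''(z(t))=2a\,z'(0)/z'(t)^3$. Since $z$ is a polynomial of degree at most two, $z'(t)^2$ is an affine function of $z(t)$. Hence $(G'')^{-2/3}$ is affine. The set on which $F''<G''$ is the set on which $V^{2/3}>(G'')^{-2/3}$, and by concavity it is an interval, possibly empty.

To the left of this interval, $F-G$ is convex with zero value and slope at $x$, so it is nonnegative. The same holds to the right, using $y$. On the interval itself, $F-G$ is concave with nonnegative values at the ends. This proves the claim.

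It follows that $d(z(t),x)\ge t^2a$ and $d(z(t),y)\ge s^2b$. As $s^2+t^2\ge1/2$ and $t^2a+s^2b\ge\kappa$, we obtain (5), whose second part reads $B\ge\kappa/2$. Minimizing over $t$ also gives, for $\alpha\in(0,1)$,

$$\min_z\,[(1-\alpha)d(z,x)+\alpha\,d(z,y)]\ge\frac{\alpha(1-\alpha)ab}{(1-\alpha)a+\alpha b}=\frac{\kappa\,\alpha(1-\alpha)}{(1-\alpha)(1-\lambda)+\alpha\lambda}.\tag{7}$$

To prove (6), we may take $v=\alpha$ and $v'=1-\alpha$. The minimum on its left-hand side is attained at $w=\alpha x+(1-\alpha)y$, and equals the depth of $F(w)$ below the chord. Let $t$ be such that $z(t)=w$. Since $F\ge G$, this depth is at most $2st\kappa$, and $2st\kappa\le\kappa/2\le B$.

Finally, $1-\alpha=t^2+2st\lambda$ and $\alpha=s^2+2st(1-\lambda)$. Expanding,

$$\alpha(1-\alpha)-2st\,[(1-\alpha)(1-\lambda)+\alpha\lambda]=s^2t^2(1-2\lambda)^2\ge0.$$

So $2st\kappa$ is also at most the right-hand side of (7). □

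### 4.2. Complexity results and discussion

**Theorem 3** *In every family, $H^\circ\le H^{\rm target}$. If $V^{2/3}$ is concave, then also*

$$H^\circ\le T^*\qquad\text{and}\qquad H^\circ\le4H^{\rm KL}.$$

**Proof** Fix $i\le m<j$. For each bound we choose a value of $\Lambda$ in (3).

Take $\Lambda=1/d^*(p_i,p_{m+1})+1/d^*(p_j,p_m)$. Then $\Lambda\ge2/d^*(p_i,p_j)\ge1/B(p_i,p_j)$. By the definition of $d^*$, we have $\psi_\Lambda(x,y)\le1/d^*(x,y)$ whenever $\Lambda\ge1/d^*(x,y)$. This condition holds for all the pairs in (3). Hence each term of the two sums is at most the corresponding term of $H^{\rm target}$, and $\Lambda$ accounts for arms $i$ and $j$.

Next let $v$ attain the minimum in (2), and take $\Lambda=v_i+v_j$. By (6), $\Lambda B(p_i,p_j)\ge1$. For $a>m$, the constraint on the pair $(i,a)$ and (6) give $v_i\,d(z,p_a)+v_a\,d(z,p_i)\ge1$ for all $z$. Hence $\psi_\Lambda(p_a,p_i)\le v_a$. Likewise $\psi_\Lambda(p_a,p_j)\le v_a$ for $a\le m$. The bracket in (3) is therefore at most $\sum_av_a=T^*$.

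Finally take $\Lambda=2/d(p_m,p_{m+1})+2/d(p_{m+1},p_m)\le2H^{\rm KL}$. By (5), $\Lambda\ge1/B(p_i,p_j)$, and $\psi_\Lambda(x,y)\le2/d(x,y)$ for all the pairs in (3). The two sums then total at most $2H^{\rm KL}$. □

**The lossless conversion** Given $T$, run Swap-LUCB with $\beta=(n-K-\sqrt{2n})/T$. By Theorem 2, uniformly over the instances with $H^\circ\le T$,

$$e_n(p)\le\exp\big(-n/T+O(\sqrt n)\big).$$

Together with Theorem 3, this proves the "if" part of Theorem 1.

The rate $\beta$ can also be chosen with no knowledge of the instance, by solving $(en\beta/K)^Ke^{-\beta}=\delta$. For budgets of order $\log(1/\delta)$, this gives $\beta\sim\log(1/\delta)$. When $V^{2/3}$ is concave, a deterministic budget $(T^*(p)+o(1))\log(1/\delta)$ thus yields error at most $\delta$.

**The conjectured complexity** For Bernoulli arms, Kaufmann and Kalyanakrishnan (2013) obtain the exponent $1/(2H^*)$, where

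$$H^*=\min_{c\in[p_{m+1},p_m]}\sum_a\frac1{d^*(p_a,c)}\ \ge\ H^{\rm target}.$$

Theorem 3 removes both the factor 2 and the threshold $c$. Appendix B does the same with a positive tolerance.

The gain is unbounded. For $p=(1-\eta,\eta)$ with $\eta\to0$, we have $H^{\rm target}\to0$, whereas $H^*\ge1/\log2$. Taking $w=1/2$ in (2) shows that $T^*\ge1/\log2$ as well. So $H^{\rm target}$ is attainable with a fixed budget, but not in general by a $\delta$-PAC algorithm.

**One algorithm for both problems** Swap-LUCB may draw either arm when both are eligible. For $m=1$, this freedom is enough to make it an optimal sequential test as well. The following result is proved in Appendix A.

**Theorem 4** *Let $m=1$ and let $V^{2/3}$ be concave. There is a $\delta$-PAC algorithm, with stopping time $\tau$ and recommendation $J(t)$ after $t$ draws (kept constant from $\tau$ on), such that on every instance, as $\delta\to0$,*

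$$\mathbb E[\tau]\le(T^*+o(1))\log(1/\delta),$$

$$\mathbb P\Big(J(t)=\{1\}\ \text{ for all }t\ge(T^*+o(1))\log(1/\delta)\Big)\ge1-\delta.$$

The second bound concerns an unverifiable sample complexity, in the sense of Katz-Samuels and Jamieson (2020). Jourdan et al. (2023) also combine fixed-confidence optimality with anytime error bounds, but their error bounds do not have the constant $T^*$.

### 4.3. Proof of Theorem 2

We regard the first $n$ rewards of each arm as drawn in advance. The largest deviation of each arm in its harmful direction is

$$D_a=\max_{1\le s\le n}s\,d^+(\hat p_{a,s},p_a)\quad(a\le m),\qquad D_a=\max_{1\le s\le n}s\,d^-(\hat p_{a,s},p_a)\quad(a>m).$$

Theorem 2 follows from a deterministic statement.

**Proposition 1** *If $\sum_aD_a\le\beta$ and $J\ne\mathcal S_m^*$ after $t\le n$ draws, then $t\le K+H^\circ\beta+\sqrt{2H^\circ\beta}$.*

Indeed, the $D_a$ are independent, and $\mathbb P(D_a>\gamma)\le ne^{-\gamma}$ by (1). Hence $\mathbb E[e^{\theta D_a}]\le n/(1-\theta)$ for $\theta\in(0,1)$. Markov's inequality with $\theta=1-K/\beta$ gives $\mathbb P(\sum_aD_a>\beta)\le(en\beta/K)^Ke^{-\beta}$.

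**Proof of Proposition 1** Choose $i\le m$ with $i\notin J$, and $j>m$ with $j\in J$. Fix $\Lambda\ge1/B$, where $B=B(p_i,p_j)$, such that the bracket in (3) is finite.

*Step 1: every arm covers $[p_j,p_i]$ before its last draw.* As $D_i\le\beta$, we have $u_{i,s}\ge p_i$ for all $s\le n$. So $\overline U\ge U_i\ge p_i$. Similarly, $D_j\le\beta$ gives $\underline L\le p_j$. By (4),

$$[p_j,p_i]\subset\mathcal I_{a,N_a-1}\qquad\text{for every arm }a\text{ with }N_a\ge1.\tag{8}$$

*Step 2: the arms other than $i$ and $j$.* Let $a>m$ with $a\ne j$, and suppose that $s=N_a-1\ge1$. Set $z=\max(\hat p_{a,s},p_a)$. Then $s\,d(z,p_a)\le D_a$. By (8), $s\,d(z,p_i)\le s\,d(\hat p_{a,s},p_i)\le\beta$. Multiplying the inequality that defines $\psi_\Lambda$ by $s$, we get

$$N_a\le1+\Lambda D_a+\beta\,\psi_\Lambda(p_a,p_i).\tag{9}$$

This bound is trivial if $N_a\le1$. It holds in the same way for $a\le m$ with $a\ne i$, with $p_j$ in place of $p_i$.

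*Step 3: the misclassified pair.* We show that

$$N_i+N_j\le2+\frac{D_i+D_j}{B}+\sqrt{\frac{2\beta}{B}}.\tag{10}$$

Assume that $N_j\ge N_i$. The other case is its mirror image, with lower bounds in place of upper bounds. Let $s=N_j-1$, so that $N_i+N_j\le2s+2$. We may assume that $2s>\sqrt{2\beta/B}$, since otherwise (10) is clear. Write $x=\hat p_{j,s}$. We first prove that

$$s\,d^+(x,p_i)\le D_i+\beta/s.\tag{11}$$

This is trivial if $x\ge p_i$, so let $x<p_i$. Then $u_{j,s}<\sup M$. Let $r\le N_i\le s+1$ be such that $U_i=u_{i,r}$. By Step 1 and (4),

$$p_i\le U_i\le\overline U\le u_{j,s}<\sup M.$$

In particular $r\ge1$. With $x'=\hat p_{i,r}$, we have $r\,d^+(x',U_i)=\beta$ and $s\,d(x,U_i)\le\beta$. For $y\in(x,U_i]$, let

$$\varphi(y)=(s+1)\,d(x,y)-r\,d^+(x',y).$$

The function $V(y)\varphi'(y)=(s+1)(y-x)-r(y-x')_+$ is nondecreasing, because $r\le s+1$. So $\varphi'$ can change sign only from negative to positive, and

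$$\varphi(p_i)\le\max\{\varphi(x+),\varphi(U_i)\}\le\max\{0,\beta/s\}.$$

As $r\,d^+(x',p_i)\le D_i$, this proves (11).

Now let $z$ be the point of $[p_j,p_i]$ closest to $x$. Then $s\,d(z,p_j)\le D_j$ and $d(z,p_i)\le d^+(x,p_i)$. By (11) and the definition of $B$,

$$2sB\le D_i+D_j+\beta/s.$$

Our assumption on $s$ gives $\beta/(sB)\le\sqrt{2\beta/B}$, and (10) follows.

*Step 4: summation.* Add (9) and (10). Since $1/B\le\Lambda$ and $\sum_aD_a\le\beta$, the terms involving the $D_a$ total at most $\Lambda\beta$. Hence $t=\sum_aN_a$ is at most $K+\sqrt{2\beta/B}$ plus $\beta$ times the bracket in (3). We conclude by taking the infimum over $\Lambda$ and noting that $1/B\le H^\circ$. □

## 5. Lower bounds

We use a change of measure from a reference bandit, as Audibert et al. (2010) and Komiyama et al. (2022) do. Our reference arms may change their distribution as they are drawn. Let $z_{a,s}$ be deterministic means, possibly depending on $n$, taken from a fixed finite subset of $M$. Given the final counts $(N_a)$, define the *cost* of an instance $q$ as

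$$C(q)=\sum_a\sum_{s=1}^{N_a}d(z_{a,s},q_a).$$

**Lemma 2** *Let $\mathcal Q$ be a finite set of instances. Suppose that, for all counts summing to $n$, two instances of $\mathcal Q$ with different optimal sets have cost at most $n\gamma+O(1)$. Then every algorithm satisfies*

$$\max_{q\in\mathcal Q}e_n(q)\ge\exp\big(-n\gamma-O(\sqrt n)\big).$$

**Proof** We may assume that the algorithm uses its whole budget. Let $\mathbb Q$ be the law of the run when the $s$-th reward of arm $a$ has mean $z_{a,s}$. Under $\mathbb Q$, the difference $\log(d\mathbb Q/d\mathbb P_q)-C(q)$ is a sum of $n$ martingale increments of bounded variance. By Chebyshev's inequality, there is a constant $A$ such that, with $\mathbb Q$-probability at least $1/2$, this difference is at most $A\sqrt n$ for all $q\in\mathcal Q$.

On this event, the output is wrong for some $q$ that satisfies $d\mathbb P_q/d\mathbb Q\ge\exp(-n\gamma-A\sqrt n-O(1))$. So $\sum_qe_n(q)$ is at least half of this quantity. □

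### 5.1. The converse in Theorem 1

Suppose that $V^{2/3}$ is not concave, and choose $z_0$ with $(V^{2/3})''(z_0)>0$. Write $F_k=F^{(k)}(z_0)$. Since

$$(V^{2/3})''(z_0)=\tfrac29F_2^{-8/3}\,(5F_3^2-3F_2F_4),$$

we have $5F_3^2>3F_2F_4$. Let $K=2$, $x=z_0-h$ and $y=z_0+h$, with $h$ small. Set $T=T^*(y,x)$ and $B=B(x,y)$.

**A gap of order $h^4$** By (2), $1/T$ is the largest depth of $F$ below its chord over $[x,y]$. Both this maximum and the minimum defining $B$ are attained at points where $F'=F_1+O(h^2)$, hence at points $z_0+w$ with $w=O(h^2)$. At such a point, the depth and $\frac12[d(\cdot,x)+d(\cdot,y)]$ are respectively, up to $O(h^5)$,

$$\frac{F_2h^2}2+\frac{F_4h^4}{24}+\frac{F_3h^2w}6-\frac{F_2w^2}2\qquad\text{and}\qquad\frac{F_2h^2}2+\frac{F_4h^4}8-\frac{F_3h^2w}2+\frac{F_2w^2}2.$$

Maximizing the first expression and minimizing the second, we find that $1/T\sim B\sim F_2h^2/2$ and

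$$\frac1T-B=\frac{5F_3^2-3F_2F_4}{36F_2}\,h^4+O(h^5).\tag{12}$$

For small $h$, the number $\gamma=(B+1/T)/2$ is thus smaller than $1/T$. We show that no algorithm has an exponent larger than $\gamma$ on all instances with $T^*\le T$.

**The reference bandit** Let $z$ attain the minimum defining $B$. Then $d(w,x)+d(w,y)=2B+2d(w,z)$ for all $w$.

The function $\ell(w)=d(w,x)-d(w,y)$ is affine, with slope of order $h$, and $\ell(z_0)=O(h^3)$. Hence there is a point $z'=z_0+O(h^2)$ with $\ell(z')=-\ell(z)$. With $\xi=d(z',z)=O(h^4)$, these identities give

$$d(z',x)=d(z,y)+\xi,\qquad d(z',y)=d(z,x)+\xi.\tag{13}$$

In the reference bandit, the first $\lceil n/2\rceil$ rewards of each arm have mean $z$, and the later ones have mean $z'$.

Suppose that the two arms are drawn $n(\frac12+\eta)$ and $n(\frac12-\eta)$ times, with $\eta\in[0,\frac12]$. Consider an instance giving mean $q$ to the first of these arms and $q'$ to the second. Up to $O(1)$, its cost is $n$ times

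$$\tfrac12d(z,q)+\eta\,d(z',q)+(\tfrac12-\eta)\,d(z,q').\tag{14}$$

By (12), we can fix $\zeta\in(0,\frac12)$, independent of $h$, such that $B+\zeta\xi\le\gamma$ for all small $h$.

**Balanced counts** Suppose that $\eta\le\zeta$. For both $(q,q')=(x,y)$ and $(q,q')=(y,x)$, (13) shows that (14) equals $B+\eta\xi\le\gamma$.

**Unbalanced counts** Suppose that $\eta>\zeta$. Let $\rho=1+\zeta^2$, and consider the two instances

$$(q,q')=\big(z_0\pm(1-\zeta)\rho h,\ \ z_0\mp(1+\zeta)\rho h\big).$$

They have different best arms. Their gap is $2\rho h$, so they satisfy $T^*\sim T/\rho^2$, and hence $T^*\le T$ for small $h$. For both of them, uniformly in $\eta$, (14) equals

$$\frac{F_2h^2}2\Big[\rho^2(1+\zeta^2-4\eta\zeta)+O(h)\Big]\le\frac{F_2h^2}2\Big[(1+\zeta^2)^2(1-3\zeta^2)+O(h)\Big].$$

Since $(1+\zeta^2)^2(1-3\zeta^2)<1$, this is at most $\gamma$ for small $h$.

Fix such an $h$. Allowing either arm to be the more drawn one, we obtain six instances with $T^*\le T$, to which Lemma 2 applies with $\gamma<1/T$. This completes the proof of Theorem 1. □

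As only finitely many instances are involved, the failure is not due to the supremum in Definition 1. It also rules out an algorithm that, given $\delta$, reaches error $\delta$ on each instance at every budget beyond $(T^*(p)+o(1))\log(1/\delta)$.

### 5.2. Chernoff information or KL-divergence?

Say that an instance $q$ is *at least as easy as* $p$ if its sorted means satisfy $q_a\ge p_a$ for $a\le m$ and $q_a\le p_a$ for $a>m$. The next bound, proved in Appendix C, holds in every family, even for an algorithm designed for $p$.

**Theorem 5** *For every $p$, there is a finite set of instances at least as easy as $p$ such that every algorithm has $e_n\ge\exp(-n/\underline H-O(\sqrt n))$ on one of them, where*

$$\underline H=\max\Big\{\frac1{d^*(p_m,p_{m+1})},\ \sum_{a<m}\frac1{d(p_a,p_{m+1})},\ \sum_{a>m+1}\frac1{d(p_a,p_m)}\Big\}\ \ge\ \frac{H^{\rm KL}}4.$$

**The order of the complexity** An instance at least as easy as $p$ has a value of $H^{\rm KL}$ no larger than that of $p$. When $V^{2/3}$ is concave, the best exponent over these instances therefore lies between $1/(4H^{\rm KL})$ and $4/H^{\rm KL}$.

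For Bernoulli arms with $m=1$, $p_1\to1$ and $p_2=\dots=p_K=1/2$, we have $H^{\rm KL}\to1/\log2$, whereas $H^{\rm target}\to K/\log2$. The conjectured complexity is thus attainable, but it is not optimal.

**Sharpness of the constant** Fix $K$ and $m$. Let $p_m=z_0+h$ and $p_{m+1}=z_0-h$, with the other means fixed and different from $z_0$. As $h\to0$, the constraints in (2) can be met with $v_m=v_{m+1}\sim V(z_0)/h^2$ and the other $v_a$ bounded. Since $d^*(p_m,p_{m+1})\sim h^2/(2V(z_0))$, we get $T^*\le(1+o(1))/d^*(p_m,p_{m+1})$. The first term of $\underline H$ comes from two permutations of $p$. Hence the exponent in Definition 1 cannot be improved by a constant factor.

**The static oracle** For Gaussian arms, $1/T^*$ is also the exponent of the static oracle of Glynn and Juneja (2004). For Bernoulli arms, the oracle is not attainable even if its exponent is known. Take $m=1$, $p_1=1/2$ and $p_2=\dots=p_K\to0$. The oracle exponent tends to $\log2$, because the oracle can give almost all of its budget to arm 1. By the proof of Theorem 5, no algorithm has an exponent above $(\log2)/(K-2)$ on all permutations of this instance.

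## 6. Conclusion

Once the error level is specified, the optimal fixed-confidence constant for subset selection can be attained with a deterministic budget exactly when $V^{2/3}$ is concave. For Bernoulli arms, the same algorithm attains the complexity conjectured by Kaufmann and Kalyanakrishnan (2013), and is optimal up to a universal constant in the sense of Theorem 5.

Two questions remain open. We have proved Theorem 4 only for $m=1$, because for larger $m$ the allocation solving (2) may require draws of arms that are not eligible. Also, when $V^{2/3}$ is not concave, we have shown that the conversion has a cost but have not determined how large it can be.

## Appendix A. Proof of Theorem 4

We use two results of Garivier and Kaufmann (2016) for $m=1$. First, the minimizer $v(p)$ of (2) is unique and continuous on the set of instances with a unique best arm. Second, there is a $\delta/2$-PAC algorithm (Track-and-Stop) whose expected sample complexity is $O(\log(1/\delta))$ on each instance. We call it the *fallback* algorithm.

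**The algorithm** Let $\beta>K$ be the smallest number such that $(e\beta^3/K)^Ke^{-\beta}\le\delta/2$. Then $\beta\sim\log(1/\delta)$. Let $n=\lfloor\beta^2\rfloor$ and $n_0=\lceil\beta^{2/3}\rceil$.

Draw each arm $n_0$ times, and let $\tilde p$ be the vector of empirical means. Let $\tilde v$ be the coordinate of $v(\tilde p)$ corresponding to the best arm of $\tilde p$, or $0$ if this is undefined. Then run Swap-LUCB from this state, writing $J=\{a\}$, with three additions.

1. If both critical arms are eligible, draw $a$ if and only if $N_a<\tilde v\beta$.
2. Before each step, permanently discard every arm $b\ne a$ whose current empirical mean satisfies $\hat p_b<\hat p_a$ and
$$\min_w\,[N_a\,d(\hat p_a,w)+N_b\,d(\hat p_b,w)]>\beta.\tag{15}$$
Stop and return $a$ when no other arm remains. This is the likelihood-ratio stopping rule in its elimination form (Tirinzoni and Degenne, 2022).
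3. If the algorithm has not stopped after $n$ draws in all, freeze $J$, run the fallback algorithm on fresh samples, and return its output.

**Correctness** Suppose that $\sum_aD_a\le\beta$ and that the fallback algorithm does not err. This has probability at least $1-\delta$.

Arm 1 is then never discarded. Indeed, suppose that $\hat p_1<\hat p_a$, and let $w$ be the point of $[\hat p_1,\hat p_a]$ closest to $p_1$. Then $N_1d(\hat p_1,w)\le D_1$ and $N_ad(\hat p_a,w)\le D_a$, so (15) fails. The algorithm is therefore $\delta$-PAC.

Now define $\overline U$ as a maximum over the remaining arms outside $J$. It is still nonincreasing, so (4) holds for every arm with $N_k>n_0$. In the proof of Proposition 1, we have $i=1$, and $U_1\le\overline U$ because arm 1 is not discarded. Step 2 uses (4) only for the arm being bounded. Step 3 uses it only for the more drawn arm of the pair. Hence (9) and (10) hold with $n_0$ and $2n_0$ in place of $1$ and $2$. It follows that $J(t)=\{1\}$ whenever

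$$Kn_0+H^\circ\beta+\sqrt{2H^\circ\beta}<t\le n.$$

By Theorem 3, the left-hand side is at most $(T^*+o(1))\beta$, which is less than $n$ for small $\delta$. The frozen recommendation and the final output are then correct as well. This proves the second claim of the theorem.

**Expected sample complexity** Let $W$ be the event that $s\,d(\hat p_{a,s},p_a)\le\sqrt\beta$ for all arms $a$ and all $s\le n$. By (1), $\mathbb P(W^c)\le2Kne^{-\sqrt\beta}$.

On $W$, for small $\delta$, arm 1 is never discarded, and $L_a\le p_a\le U_a$ for every arm. Moreover $\hat p_{a,s}=p_a+o(1)$ uniformly over $n_0\le s\le n$. In particular $\tilde v=v_1+o(1)$, where $v=v(p)$.

Taking $w=p_1$ or $w=p_2$ in (2) gives $v_k\,d(p_k,p_1)\ge1$ for $k\ne1$, and $v_1d(p_1,p_2)\ge1$. Hence, on $W$, the bound

$$N_k\le(v_k+o(1))\beta\tag{16}$$

holds for an arm $k\ne1$ as long as $U_k\ge p_1$, and for arm 1 as long as $L_1\le p_2$. We check that every arm drawn after the initial phase satisfies (16) when it is drawn.

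- If $J=\{j\}$ with $j\ne1$, the drawn arm $k$ has $U_k\ge\overline U\ge p_1$ and $L_k\le\underline L\le p_j\le p_2$.
- If $J=\{1\}$ and only $b$ is eligible, then $U_b>U_1\ge p_1$.
- If $J=\{1\}$ and only arm 1 is eligible, then $L_1<L_b\le p_2$.
- If $J=\{1\}$, both arms are eligible and arm 1 is drawn, then $N_1<\tilde v\beta$.
- If $J=\{1\}$, both arms are eligible and $b$ is drawn, then $N_1\ge(v_1-o(1))\beta$ and (15) fails. The function $\min_w[v_1d(p_1,w)+v_b\,d(p_b,w)]$ is continuous in the weights and the means, strictly increasing in each weight, and at least 1 at $(v,p)$. This forces (16).

On $W$, the algorithm therefore stops after at most $(T^*+o(1))\beta<n$ draws. Consequently

$$\mathbb E[\tau]\le(T^*+o(1))\beta+\mathbb P(W^c)\,\big(n+O(\beta)\big)=(T^*+o(1))\log(1/\delta).\qquad\square$$

## Appendix B. Positive tolerance

Consider Bernoulli arms and a tolerance $\epsilon>0$, now allowing $p_m=p_{m+1}$. A set is acceptable if all its arms have mean at least $p_m-\epsilon$. The conjectured complexity $H_\epsilon^{\rm target}$ is obtained from $H^{\rm target}$ by replacing each $d^*$ with $\max(d^*,\epsilon^2/2)$. Note that Swap-LUCB does not take $\epsilon$ as an input.

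**Proposition 2** *If $n>K+\beta H^{\rm target}_\epsilon$, the output of Swap-LUCB is acceptable with probability at least $1-Kne^{-\beta}$.*

**Proof** By (1), $\max_aD_a\le\beta$ with probability at least $1-Kne^{-\beta}$. Suppose that this holds, and that the output contains an arm $j$ with $p_j<p_m-\epsilon$. The output then omits some arm $i\le m$, and Step 1 of Section 4.3 gives (8).

Fix an arm $a$ with $s=N_a-1\ge1$. By Pinsker's inequality, $\mathcal I_{a,s}$ has length at most $\sqrt{2\beta/s}$. So (8) implies that $s\epsilon^2/2\le\beta$.

If $a>m$, let $z=\max(\hat p_{a,s},p_a)$. Then $s\,d(z,p_a)\le\beta$. As $p_m\in[p_j,p_i]$, we also have $s\,d(z,p_m)\le\beta$. Hence $s\,d^*(p_a,p_m)\le\beta$. Likewise $s\,d^*(p_a,p_{m+1})\le\beta$ if $a\le m$. Summing over the arms gives $n\le K+\beta H_\epsilon^{\rm target}$, a contradiction. □

## Appendix C. Proof of Theorem 5

We apply Lemma 2 once for each term of $\underline H$, with reference means that do not depend on $s$.

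For the first term, let $z^*$ attain the minimum defining $d^*(p_m,p_{m+1})$. Give reference mean $z^*$ to arms $m$ and $m+1$, and $p_a$ to every other arm $a$. Both $p$ and the instance obtained by exchanging arms $m$ and $m+1$ have cost at most $n\,d^*(p_m,p_{m+1})$.

Let $S$ denote the third term, which we may assume to be positive. Take the reference means $z_m=p_K$ and $z_a=p_a$ for $a\ne m$. For $k\in\{m,\dots,K\}$, let $q^k$ be obtained from $z$ by setting its $k$-th coordinate to $p_m$. This instance is at least as easy as $p$, and is a permutation of $p$ if $p_{m+1}=p_K$. Its optimal set is $\{1,\dots,m-1,k\}$, and its cost is $N_k\,d(z_k,p_m)$.

Any $K-m$ of the $K-m+1$ numbers $1/d(z_k,p_m)$ sum to at least $S$. If $K-m$ of the costs exceeded $n/S$, the corresponding counts would thus sum to more than $n$. So at least two costs are at most $n/S$, as required. The second term is symmetric.

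Finally, $H^{\rm KL}$ is the sum of the second term, the third term, $1/d(p_m,p_{m+1})$ and $1/d(p_{m+1},p_m)$. Each of the last two is at most $1/d^*(p_m,p_{m+1})$. Hence $H^{\rm KL}\le4\underline H$. □
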